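# Rate-optimal recovery of many anomalies under unknown trend and seasonality from as few as three cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a time series made up of collective and point anomalies, a polynomial trend, a seasonal pattern and Gaussian noise. The available theory for this model treats the number of anomalies and the period as fixed, excludes point anomalies and loses logarithmic factors. We give a polynomial-time procedure with finite-sample guarantees for any number of anomalies and any period up to a third of the record. Almost half of the observations at each point of the season may be anomalous. The procedure counts the anomalies at the optimal order of signal strength and locates them at the parametric rate. It estimates each component within a constant factor of an oracle that knows where the anomalies are. A second estimator attains the minimax rate of the decomposition without any condition on signal strength or spacing.

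## 1 Introduction

Separating a regular pattern from atypical observations is a classical task of robust statistics. Least trimmed squares (Rousseeuw, 1984) tolerates nearly one half of outliers in regression, and Mili and Coakley (1996) studied how this fraction depends on the design. In a time series, atypical observations often form runs whose members look ordinary one at a time. Fisch et al. (2022) detect such collective anomalies, together with point anomalies, against a constant baseline.

For a piecewise constant mean the statistical limits are well understood. In $n$ observations with noise level $\sigma$, a segment of length $\ell$ and height $\mu$ becomes detectable when its energy $\ell\mu^2$ is of order $\sigma^2\log(en/\ell)$ (Chan and Walther, 2013). Detectable changes can be located with an error of order $\sigma^2/\mu^2$ (Verzelen et al., 2023). Jang and Walther (2024) obtain sharp detection constants. We ask whether these rates persist in the model

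$$Y=A+T+S+\varepsilon,\tag{1}$$

where $A$ consists of $K$ anomalies with lengths $\ell_k$ and magnitudes $\mu_k$, the trend $T$ is an unknown polynomial of degree at most $Q$, and the seasonality $S$ is an arbitrary unknown sequence of period $P$.

Methods for related models include those of Rousseeuw et al. (2019), Pein (2021) and Grantham (2026). The closest work is that of Zhang, Pein and Eckley (2025), who propose the method STAD for (1). To our knowledge, their Theorem 1 is the strongest existing guarantee for this model. The table compares it with our main result, up to constants and at a fixed confidence level.

| | Zhang et al. (2025) | Theorem 1 below |
|---|---|---|
| Number of anomalies | fixed | arbitrary |
| Period | fixed | any $P\le n/3$ |
| Point anomalies | excluded | allowed, located exactly |
| Anomalous share | below $1/\max\{4(Q+1),8\}$ | below $1/2$ per phase and $(1-P/n)/2$ overall, margins included |
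| Gaps | three times the longest anomaly | margins of the two neighbours |
| Required energy | $\sigma^2\log(n)^{1+\delta+\tilde\delta}$ | $\sigma^2\log(en/\ell_k)$ |
| Location error | $\sigma^2\mu_k^{-2}\log(n)^{1+\delta}$ | $\sigma^2\mu_k^{-2}$ |
| Squared errors for $A,T,S$ | $\sigma^2\log n$ each | $\sigma^2K,\ \sigma^2,\ \sigma^2P$ |

Here the margin of an anomaly is, up to a constant, the shortest length at which its magnitude is detectable. Theorem 1 takes $\sigma$ as known. Corollary 1 allows it to be estimated when $K=O(\sqrt n)$, which covers the setting of Zhang et al. (2025).

Two difficulties arise when $K$ and $P$ are large. Anomalies that have not yet been found bias the fitted baseline. Removing those that have been found selects observations according to their noise. Both effects can accumulate over the $K$ anomalies, whereas a weak anomaly only has energy of logarithmic order.

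Our method, Certified Anomaly Decomposition (CAD), moves from short to long scales and rests on a dichotomy. At a given scale and phase, either most cycles are free of anomalies over a whole window, so that a median across cycles is accurate, or many observations lie next to anomalies that have already been found. In the second case those observations can be certified as non-anomalous, and they give an unbiased seasonal value for all longer scales.

Several ingredients are borrowed. Differencing at multiples of the period and fitting the trend on a non-anomalous subsample are ideas of Zhang et al. (2025). Pairwise comparison of series is common in climate homogenisation (Caussinus and Mestre, 2004). We also use Gaussian data splitting (Rasines and Young, 2023; Leiner et al., 2025), multiscale thresholds (Dümbgen and Spokoiny, 2001), minimal significant intervals (Dümbgen and Walther, 2008), trimmed fits to small subsets (Rousseeuw, 1984) and the penalties of Birgé and Massart (2001).

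Section 2 defines the estimators and Section 3 states their guarantees together with lower bounds. Section 4 discusses limitations. All proofs are in Appendix B.

## 2 Methodology

CAD runs in rounds $g=1,2,4,\dots$, ending with the first power of two that is at least $n$. It maintains a growing set $G$ of *certified* indices, which is initially empty. Each round consists of Steps 1–3. Step 4 is carried out once at the end.

**Step 1: Trend estimation.** Compute a polynomial $T_g$ that is accurate at scale $g$, up to an additive constant.

**Step 2: Seasonal adjustment.** Estimate the mean of $A$ on every interval with length in $(g/2,g]$.

**Step 3: Anomaly detection.** Cover the anomalies visible so far by a mask and certify further indices.

**Step 4: Final estimation.** Fit trend and seasonality outside the mask, and locate one anomaly in each component of the mask.

Section 2.1 introduces the model and Sections 2.2–2.5 describe the four steps. Section 2.6 gives a separate estimator for anomalies that may be too weak to detect. Appendix A summarises CAD.

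### 2.1 Model

Write $[n]=\{1,\dots,n\}$. Intervals are sets of consecutive integers. We observe (1) with $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$.

The *anomaly component* is $A=\sum_{k=1}^K\mu_k\mathbf 1_{I_k}$, where $\mu_k\ne0$ and the intervals $I_k=(b_k,e_k]$ are disjoint and ordered from left to right. Put $\ell_k=e_k-b_k$ and $\mathcal A=\bigcup_kI_k$. A point anomaly is an anomaly of length one.

The *trend* belongs to the space $\mathcal T$ of polynomials of degree at most $Q$, which we identify with their values on $[n]$. Only the upper bound $Q$ is assumed known.

The *seasonality* belongs to the space $\mathcal S$ of vectors with known period $P\le n/3$, and its entries sum to zero. The *phases* are the sets $V_p=\{i\in[n]:i\equiv p \bmod P\}$. With $N=\lfloor n/P\rfloor$, their sizes $N_p$ equal $N$ or $N+1$.

The tuning parameters are $\eta,\alpha\in(0,1)$ and $\Lambda>0$. For real $g>0$ let

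$$\psi(g)=\sigma\sqrt{\frac{2+\log_+(n/g)+\log(1/\alpha)}{g}},\qquad \phi(g)=\Lambda\psi(g).$$

Both functions are decreasing bijections of $(0,\infty)$.

We split the data into $r=\lfloor4/\eta\rfloor+4$ copies. Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_r$ with average $\bar\omega$ and form

$$Y+\sqrt r\,\sigma(\omega_j-\bar\omega),\qquad j=1,\dots,r.\tag{2}$$

These vectors have covariance $r\sigma^2I_n$ and zero cross-covariances. They are therefore independent copies of (1) with noise variance $r\sigma^2$. We call them $Y^{\rm a},Y^{\rm s},Y^{\rm f}$ and $Y^{(0)},\dots,Y^{(\lfloor4/\eta\rfloor)}$, and label their noise vectors in the same way.

If $\sigma$ is unknown, apply to $Y$ the filter with generating polynomial $(1-z)^{Q+1}(1-z^P)$, scaled to have unit Euclidean norm. Let $\hat\sigma$ be the median absolute output divided by $\Phi^{-1}(3/4)$, rounded so that $\sqrt n\log\hat\sigma$ is an integer. Then use $\hat\sigma$ in $\psi$ and in (2).

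### 2.2 Trend estimation

For $Z\in\mathbb R^n$ and $U\subset[n]$, let $Z_U$ be the restriction of $Z$ to $U$ and $\bar Z_U$ its mean. Define

$$\rho_U(Z)=\min_{W\in\mathcal S}\|(Z-W)_U\|,$$

where $\|\cdot\|$ is the Euclidean norm.

#### 2.2.1 Trimmed fit

Let $Q\ge1$, $\gamma=\eta/8$ and $B=\lfloor\gamma^2n/(4Q)\rfloor$. A *stencil* consists of a lag $D\in\{P,2P,\dots\}$ and $Q$ distinct indices in $[n-D]$ that are congruent modulo $B$. The *interpolant* of $Z$ on a stencil is the polynomial $R\in\mathcal T$ with $R(0)=0$ and

$$R(i+D)-R(i)=z_{i+D}-z_i$$

at these $Q$ indices. It exists and is unique, because differencing maps $\{R\in\mathcal T:R(0)=0\}$ bijectively onto the polynomials of degree at most $Q-1$.

Let $\operatorname{Trim}(Z)$ be an interpolant of $Z$ that minimises, over all stencils,

$$\min_{|F|=h}\rho_F(Z-R),\qquad h=\Big\lceil\frac{(1+\eta/2)n+P}{2}\Big\rceil.\tag{3}$$

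For $Q=0$ put $\operatorname{Trim}(Z)=0$.

#### 2.2.2 The trend in round $g$

We keep a *snapshot* $H$ of $G$ and a counter $j$, initially $H=\emptyset$ and $j=0$. If $|G\setminus H|\ge\eta n/4$ at the start of a round, we set $H=G$ and increase $j$ by one. This happens at most $\lfloor4/\eta\rfloor$ times.

If $H\neq\emptyset$ and $P\le\eta n/8$, let $T_g$ minimise $\rho_H(Y^{(j)}-R)$ over $R\in\mathcal T$.

Otherwise we first smooth the data. Call $\{l\in\mathbb Z:i+lP\in H\}$ the *type* of $i\in\mathbb Z$, and let

$$U_i=\{u\in\mathbb Z:\ |u-i|<g,\ u\text{ has the same type as }i\}.$$

Extend $Y^{(j)}$ by zero outside $[n]$. For $i\in[n]$, let $z_i$ be the fitted value at $i$ of the least squares polynomial of degree at most $Q$ for $Y^{(j)}$ on $U_i$. Set $T_g=\operatorname{Trim}(Z)$.

### 2.3 Seasonal adjustment

Initially all phases are *open*. Put $\nu=\lceil\eta N/2\rceil$. In each round, every open phase with $|G\cap V_p|\ge\nu$ is *closed*. At that moment the first $\nu$ elements of $G\cap V_p$ are stored as $G_p$, and this set is never changed.

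Let $X=Y^{\rm a}-T_g$. For each interval $J\subset[n]$ with $g/2<|J|\le g$ we define an estimate $\hat a_J$ of $\bar A_J$. If every phase that meets $J$ is closed, then

$$\hat a_J=\bar X_J-\frac1{|J|}\sum_{i\in J}\overline{(Y^{\rm s}-T_g)}_{G_{i\bmod P}}.\tag{4}$$

Otherwise,

$$\hat a_J=\bar X_J-\operatorname{median}\{\bar X_{J+lP}:\ l\in\mathbb Z,\ J+lP\subset[n]\}.\tag{5}$$

These values are kept in later rounds.

### 2.4 Anomaly detection

An interval $J$ with $|J|\le g$ is *significant* if $|\hat a_J|>2\phi(|J|)$. It is *minimal* if it is significant and no proper subinterval is. The *mask* of round $g$ is

$$\mathcal M_g=\bigcup_{J\text{ minimal},\ |J|\le g}J^*,\qquad J^*=\big\{i\in[n]:\operatorname{dist}(i,J)\le\phi^{-1}(|\hat a_J|/6)\big\}.\tag{6}$$

We add to $G$ every $i\in[n]\setminus\mathcal M_g$ whose window $[i-3g,i+3g]$ satisfies one of two conditions:

- it is not contained in $[n]$;
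- it contains a significant interval $J$ with $|J|\le g$ and $|\hat a_J|>6\phi(g)$.

### 2.5 Final estimation

Let $\mathcal M$ be the last mask and let $M_1,\dots,M_{\hat K}$ be its maximal intervals, from left to right. Obtain $\hat T\in\mathcal T$ and $\hat S\in\mathcal S$, with $\sum_i\hat s_i=0$, by a least squares fit of $\hat T+\hat S$ to $Y^{\rm f}$ on $[n]\setminus\mathcal M$.

Put $Z=Y^{\rm f}-\hat T-\hat S$ and $\tilde\mu_k=\hat a_{M_k}$. Let $M_k^\circ$ be $M_k$ with $\lfloor|M_k|/4\rfloor$ points removed from each end. We define

$$\hat I_k=(\hat b_k,\hat e_k]\in\operatorname*{argmax}_{\text{intervals }J:\ M_k^\circ\subset J\subset M_k}\ \sum_{i\in J}\tilde\mu_k\Big(z_i-\frac{\tilde\mu_k}2\Big),\qquad \hat A=\sum_{k=1}^{\hat K}\bar Z_{M_k^\circ}\mathbf 1_{\hat I_k}.\tag{7}$$

### 2.6 Decomposition in the presence of weak anomalies

The following estimator uses $Y$ itself and needs no splitting. Put $\lambda(m)=m\log(en/m)$.

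For each lag $D\in\{P,2P,\dots\}$ below $n$, fit a piecewise polynomial $\hat f_D$ of degree at most $Q$ to $(y_{i+D}-y_i)_{i\le n-D}$. The fit is by least squares, with penalty $32(Q+3)\sigma^2\lambda(m)$ for $m$ pieces. Set $\hat d(i+D,i)=-\hat d(i,i+D)=\hat f_{D,i}$ and $\hat d(i,i)=0$. For $i\in V_p$ define

$$z_i=\frac1{N_p}\sum_{u\in V_p}\hat d(i,u),\qquad X=Z-\operatorname{Trim}(Z),\qquad\tilde a_i=x_i-\operatorname{median}(X_{V_p}).\tag{8}$$

Finally, obtain $\tilde T\in\mathcal T$ and $\tilde S\in\mathcal S$, with $\sum_i\tilde s_i=0$, by a least squares fit to $Y-\tilde A$ on $[n]$.

## 3 Theory

We first specify how much of the series may be anomalous.

**Definition 1.** A set $U\subset[n]$ is an *$\eta$-minority* if

$$|U\cap V_p|\le\frac{1-\eta}2N_p\ \text{ for all }p,\qquad\text{and}\qquad 2|U|+P\le(1-\eta)n.\tag{9}$$

Proposition 1(a) below shows that identifiability is lost when either inequality is relaxed to $\eta=0$.

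For a constant $C_1$, define the *margin* $\kappa_k>0$ of the $k$-th anomaly by $C_1\psi(\kappa_k)^2=\mu_k^2$. Let

$$I_k^+=\{i\in\mathbb Z:\operatorname{dist}(i,I_k)\le\kappa_k\},\qquad\mathcal A^+=\bigcup_kI_k^+.$$

**Assumption 1.** For every $k$,

$$\ell_k\mu_k^2\ge C_1\sigma^2\log\frac{e^2n}{\alpha\ell_k}.\tag{10}$$

The intervals $I_k^+$ lie in $[n]$, and no two of them overlap or are adjacent.

Condition (10) is equivalent to $\ell_k\ge\kappa_k$. The whole assumption is local, so strong point anomalies may occur together with weak anomalies of length proportional to $n$.

**Assumption 2.** The set $\mathcal A^+$ is an $\eta$-minority.

This condition does not become more restrictive as $Q$ grows. It permits anomalies even when only three cycles are observed. We impose no bound on the size or roughness of $T$ and $S$.

**Theorem 1.** For every $Q\ge0$ and $\eta\in(0,1)$ there are constants $n_0,\Lambda_0,C_1,C_2$, depending only on $Q$ and $\eta$, with the following property. Let $n\ge n_0$, $P\le n/3$, $\alpha\in(0,1)$ and $\Lambda\in[\Lambda_0,4\Lambda_0]$, and let Assumptions 1 and 2 hold. Then there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\alpha$ such that CAD satisfies the following.

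(i) On $\mathcal E$ we have $\hat K=K$, and $\hat I_k=I_k$ for every point anomaly.

(ii) For all $k$ and $x>0$,
$$\mathbb P\Big(|\hat b_k-b_k|+|\hat e_k-e_k|>x\frac{\sigma^2}{\mu_k^2}\ \Big|\ \mathcal E\Big)\le8e^{-x/C_2}.$$

(iii) The three components satisfy
$$\mathbb E\big[\|\hat A-A\|^2\mid\mathcal E\big]\le C_2\sigma^2K,\qquad\mathbb E\big[\|\hat T-T\|^2\mid\mathcal E\big]\le C_2\sigma^2,$$
$$\mathbb E\big[\|\hat S-S\|^2\mid\mathcal E\big]\le C_2\sigma^2(P-1).$$

*Proof.* See Appendix B.5.

Each bound in (iii) involves only the dimension of the component concerned. In particular, many anomalies do not worsen the rates for trend and seasonality, and a long period does not worsen the rate for the anomalies.

**Corollary 1.** Fix $Q$ and $\eta$. Let $n\to\infty$ with $\alpha\to0$, $P\le n/3$ and $K=O(\sqrt n)$, and let Assumptions 1 and 2 hold. Run CAD with $\hat\sigma$ and $\Lambda=2\Lambda_0$. Then $\mathbb P(\hat K=K)\to1$ and

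$$\max_k\mu_k^2\big(|\hat b_k-b_k|+|\hat e_k-e_k|\big)=O_{\mathbb P}\big(\sigma^2\log(K+1)\big).$$

The squared errors of $\hat A$, $\hat T$ and $\hat S$ are $O_{\mathbb P}(\sigma^2K)$, $O_{\mathbb P}(\sigma^2)$ and $O_{\mathbb P}(\sigma^2P)$, respectively.

*Proof.* See Appendix B.6.

Corollary 1 contains the setting of Zhang et al. (2025). We read their conditions as they are used in their proofs: $K$ and $P$ are fixed, the length condition has $\mu_k^2$ in the denominator, and the bound on the total length is a fraction of $n$.

Take $\alpha=1/n$. Their length condition gives $\kappa_k=o(\ell_k)$, and their spacing condition then gives Assumption 1. Their bound on the total length gives $|\mathcal A^+|\le(1/8+o(1))n$. Since $|\mathcal A^+\cap V_p|\le|\mathcal A^+|/P+K$, Assumption 2 holds with $\eta=1/2$ for large $n$. Under their hypotheses, CAD thus has location errors $O_{\mathbb P}(\sigma^2/\mu_k^2)$ and squared errors $O_{\mathbb P}(\sigma^2)$, with no logarithmic factors.

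The next result needs neither margins nor a lower bound on the magnitudes. Anomalies may also touch each other.

**Theorem 2.** Let $n\ge n_0$ and $P\le n/3$, and suppose only that $\mathcal A$ is an $\eta$-minority. Put $K_1=\max\{K,1\}$. There is a constant $C_3$, depending only on $Q$ and $\eta$, such that the estimators of Section 2.6 satisfy

$$\mathbb E\|\tilde A-A\|^2+\mathbb E\|\tilde T-T\|^2\le C_3\sigma^2K_1\log\frac{en}{K_1},$$
$$\mathbb E\|\tilde S-S\|^2\le C_3\sigma^2\Big(P-1+K_1\log\frac{en}{K_1}\Big).$$

*Proof.* See Appendix B.7.

The following lower bounds rest on standard arguments. They make precise the sense in which the two theorems are optimal.

**Proposition 1.**

(a) If the first inequality in (9) is imposed on $\mathcal A$ only with $\eta=0$, then $A$ is in general not identifiable. For $Q\ge1$ the same holds for the second inequality.

(b) Take $M$ disjoint intervals of length $\ell$, and let $0<\ell\mu^2\le\frac12\sigma^2\log M$. Every estimator of $K$ errs with probability at least $1/4$, either when $A=0$ or when $A$ is a single anomaly of magnitude $\mu$ on one of these intervals.

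(c) Consider two configurations that differ only by a shift of $e_k$ by $d$. Under one of them, any estimator of $e_k$ errs by at least $d/2$ with probability at least $\Phi(-|\mu_k|\sqrt d/(2\sigma))$.

(d) Fix intervals $I_k$ for which Assumptions 1 and 2 can hold, and suppose that they are known. For any estimator of $A$, $T$ or $S$, the supremum under these assumptions of the probability of a squared error above $x\sigma^2$ is at least $\mathbb P(\chi^2_m>x)$. Here $m=K$, $Q+1$ or $P-1$, respectively.

(e) Let $\eta\le1/3$ and $1\le K\le n/8$. Over the configurations of Theorem 2 with at most $K$ anomalies, the minimax quadratic risk for $A$ is at least $c\sigma^2K\log(en/K)$, where $c>0$ is universal.

*Proof.* See Appendix B.8.

Part (b), with $M$ of order $n/\ell$, shows that (10) has the optimal order at a fixed level $\alpha$. Parts (c) and (d) match Theorem 1(ii) and (iii). In the range of part (e), Theorem 2 and parts (d) and (e) show that the minimax rate for the sum of the three losses is $\sigma^2\{P+K\log(en/K)\}$.

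## 4 Discussion

Under Assumptions 1 and 2, an unknown polynomial trend and an unknown seasonality of dimension up to $n/3$ change the rates for detection, localisation and estimation by constant factors only. Our contribution is theoretical. The constants are large, the algorithm has not been optimised, and we make no claim about its numerical performance relative to STAD.

Several questions remain open. Theorem 1 requires all anomalies to be detectable and separated, and it counts their margins towards the anomalous share. We have not shown that counting the margins is necessary. For $K$ of larger order than $\sqrt n$, our results assume a known noise level. Sharp constants, non-Gaussian noise and nonparametric trends are also not covered.

## Appendix A: Pseudocode

**Algorithm 1 (CAD).**

1. Form the copies (2). Set $G=H=\emptyset$ and $j=0$, and declare all phases open.
2. For each power of two $g<2n$, in increasing order:
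   - Update the snapshot if required and compute $T_g$ (Section 2.2.2).
   - Close the phases with $|G\cap V_p|\ge\nu$.
   - Compute (4) or (5) for all intervals with $g/2<|J|\le g$.
   - Form the mask (6) and enlarge $G$ (Section 2.4).
3. Return the estimates of Section 2.5.

For fixed $Q$ and $\eta$ there are $O(n^2)$ stencils. In each phase, a best subset of a given size in (3) consists of consecutive order statistics. Dynamic programming over the phases therefore evaluates (3) in $O(n^2)$ operations. The other steps are cheaper, so CAD needs $O(n^4\log n)$ operations. The estimator of Section 2.6 needs $O(n^4)$, using the usual dynamic program for each lag.

## Appendix B: Proofs

Sections B.2–B.4 analyse Steps 1–3 of a single round and combine them by induction. Section B.5 proves Theorem 1. Sections B.6–B.8 prove the remaining results.

### B.1 Additional notation

We write $C$ for constants that depend only on $Q$ and $\eta$. In Sections B.2 and B.3 they do not depend on $\Lambda$ or $C_1$. We take $n_0\ge4(Q+1)/\gamma^2$, where $\gamma=\eta/8$. For $R\in\mathcal T$, let $\operatorname{osc}(R)$ be the maximum minus the minimum of $R$ on the real interval $[0,n]$. The map $\rho_U$ is a seminorm that increases with $U$, and $\rho_U(R)\le\sqrt n\operatorname{osc}(R)$.

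The derivative of $\log\psi(g)$ with respect to $\log g$ lies in $[-3/4,-1/2]$ wherever it exists. Hence

$$c^{-3/4}\psi(g)\le\psi(cg)\le c^{-1/2}\psi(g)\qquad(c\ge1).\tag{11}$$

The same holds for $\phi$. In particular, $\phi^{-1}(x/c)\le c^2\phi^{-1}(x)$.

We use Anderson's (1955) inequality in the following form. If $\xi$ and $\xi'$ are centred Gaussian vectors with $\operatorname{Cov}\xi\preceq\operatorname{Cov}\xi'$, then every symmetric convex set has at least as much probability under $\xi$ as under $\xi'$.

Let $\mathcal R=[n]\setminus\mathcal A^+$ and $d(i)=\operatorname{dist}(i,\mathcal A\cup\{0,n+1\})$. We call round $g$ *valid* if, at its start,

$$G\cap\mathcal A=\emptyset\qquad\text{and}\qquad d(i)\ge g\ \text{ for all }i\in\mathcal R\setminus G.\tag{12}$$

Round 1 is valid. Lemmas 4, 7 and 8 and Proposition 2 are stated under Assumptions 1 and 2. The other lemmas do not need them.

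### B.2 Trend estimation

The first lemma shows that a polynomial cannot resemble a periodic vector on a large set unless it is nearly constant.

**Lemma 1.** Let $|U|\ge P+\gamma n$ and $Z\in\mathbb R^n$. If $Q\ge1$, then $Z$ has an interpolant $R$ with $\sqrt n\operatorname{osc}(R)\le C\rho_U(Z)$. Consequently, for any $Q\ge0$,

$$\sqrt n\operatorname{osc}(R)\le C\rho_U(R)\qquad\text{for all }R\in\mathcal T.\tag{13}$$

*Proof.* Put $m_p=|U\cap V_p|$ and $\rho=\rho_U(Z)$. Consider the pairs $i<i'$ in $U$ that lie in a common phase. Since $\sum_p(m_p-1)_+\ge\gamma n$, the Cauchy–Schwarz inequality shows that their number is at least

$$\frac12\sum_p(m_p-1)_+^2\ge\frac{\gamma^2n^2}{2P}\ge\frac{\gamma^2nN}2.$$

Moreover,

$$\sum_{\text{pairs}}(z_{i'}-z_i)^2=\sum_pm_p\sum_{i\in U\cap V_p}(z_i-\bar Z_{U\cap V_p})^2\le2N\rho^2.$$

So at most $\gamma^2nN/8$ pairs have $(z_{i'}-z_i)^2>16\rho^2/(\gamma^2n)$. Since $n/P\le2N$, at most $\gamma^2nN/8$ pairs have lag $i'-i\le\gamma^2n/16$.

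After discarding both kinds, at least $\gamma^2nN/4\ge QNB$ pairs remain. There are at most $N$ lags and $B$ residues of $i$ modulo $B$. Hence $Q$ of the remaining pairs form a stencil. Let $D$ be its lag and $R$ its interpolant.

Write $f(x)=R(nx)$ and $f_u(x)=(f(x+u)-f(x))/u$, with $f_0=f'$. For $u=D/n>\gamma^2/16$ we have $|f_u|\le C\rho/\sqrt n$ at $Q$ points of $[0,1]$. These points are at least $B/n\ge\gamma^2/(8Q)$ apart. As $f_u$ has degree at most $Q-1$, Lagrange interpolation gives $\max_{[0,1]}|f_u|\le C\rho/\sqrt n$.

The function $(f,u)\mapsto\max_{[0,1]}|f_u|$ is continuous, and it is positive when $f$ is not constant. Restrict it to the compact set where $u\in[0,1]$, $\deg f\le Q$, $f(0)=0$ and $f$ has oscillation one on $[0,1]$. Its minimum there is positive. By homogeneity, $\operatorname{osc}(R)\le C\max_{[0,1]}|f_u|$, which proves the first claim.

Every interpolant of $R\in\mathcal T$ equals $R-R(0)$, so (13) follows. For $Q=0$ it is trivial. ∎

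**Lemma 2.** If $|F|\ge h$ and $T\in\mathcal T$, then $\sqrt n\operatorname{osc}(\operatorname{Trim}(Z)-T)\le C\rho_F(Z-T)$.

*Proof.* We may assume $Q\ge1$ and $|F|=h$. Put $\rho=\rho_F(Z-T)$. Any two sets of size $h$ share at least $2h-n\ge P+\gamma n$ points. In particular, Lemma 1 applies to $F$ and $Z-T$.

Interpolation is linear, so $Z$ has an interpolant $R$ with $\sqrt n\operatorname{osc}(R-T)\le C\rho$. Its criterion (3) is at most $\rho_F(Z-R)\le C\rho$. Hence there is a set $F'$ of size $h$ with $\rho_{F'}(Z-\operatorname{Trim}(Z))\le C\rho$. The triangle inequality gives $\rho_{F\cap F'}(\operatorname{Trim}(Z)-T)\le C\rho$, and (13) completes the proof. ∎

The next lemma controls least squares fits of both components.

**Lemma 3.** Let $|U\cap V_p|\ge N_p/2$ for all $p$. The least squares fit on $U$ of $R+W$, with $R\in\mathcal T$, $W\in\mathcal S$ and $\sum_iw_i=0$, is unique. The linear maps from the data to $R$ and to $W$ have operator norms at most $C$, and ranks at most $Q+1$ and $P-1$.

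*Proof.* It suffices to show that $\|R\|+\|W\|\le Cv$ for all such $R$ and $W$, where $v=\|(R+W)_U\|$. We have $|U|\ge n/2\ge P+\gamma n$. With $c=\bar R_{[n]}$, (13) gives $\|R-c\|\le Cv$. Since $c+W$ is periodic,

$$nc^2+\|W\|^2=\|c+W\|^2\le2\|(c+W)_U\|^2\le Cv^2.$$

The two bounds prove the claim. ∎

**Lemma 4.** There is an event $\mathcal E_1$ of probability at least $1-\alpha/3$, determined by the copies other than $Y^{\rm f}$, on which $\operatorname{osc}(T_g-T)\le C\psi(g)$ in every valid round.

*Proof.* For the snapshot $H$ with counter $j$, and for each scale $g$, we construct a vector $E_{j,g}$ that is linear in $\varepsilon^{(j)}$ with coefficients depending only on $H$ and $g$. It will satisfy

$$\mathbb E\big[\|E_{j,g}\|^2\mid H\big]\le v_g:=C\sigma^2n/g.\tag{14}$$

It will also satisfy $\sqrt n\operatorname{osc}(T_g-T)\le C\|E_{j,g}\|$ whenever round $g$ is valid and uses this snapshot. The snapshot is formed before $Y^{(j)}$ is read, so it is independent of $\varepsilon^{(j)}$.

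*Case 1: $H\ne\emptyset$ and $P\le\eta n/8$.* Here $|H|\ge\eta n/4\ge P+\gamma n$. Write $\rho_H(Z)=\|\Pi Z\|$, where the orthogonal projection $\Pi$ restricts to $H$ and centres within phases. Let $E_{j,g}$ be the projection of $\varepsilon^{(j)}$ onto $\Pi\mathcal T$. This space has dimension at most $Q$ and $g<2n$, so (14) holds. In a valid round $H\cap\mathcal A=\emptyset$. Thus $\Pi(T_g-T)=E_{j,g}$, and (13) applies.

*Case 2: $H=\emptyset$ or $P>\eta n/8$.* The number of types in $[n]$ is one if $H=\emptyset$. Otherwise $N<8/\eta$ and it is at most $2^{2N+1}\le C$.

Let $E_{j,g}$ be the smoother of Section 2.2.2 applied to $\varepsilon^{(j)}$. Its $i$-th entry has variance at most $r\sigma^2$ times the leverage

$$\sup_{R\in\mathcal T}\ R(i)^2\Big/\sum_{u\in U_i}R(u)^2,$$

where $0/0=0$. Cut $[n]$ into $\lceil n/g\rceil$ intervals of length at most $g$, and split each into cells according to type. The cell containing $i$ is a subset of $U_i$, and replacing $U_i$ by this cell can only increase the leverage. The leverages within a cell sum to at most $Q+1$. This proves (14).

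Now let the round be valid and put $F=\mathcal R\setminus(G\setminus H)$. Assumption 2 gives $|\mathcal R|\ge((1+\eta)n+P)/2$. Since $|G\setminus H|<\eta n/4$, we get $|F|\ge h$.

If $i\in F\cap H$, then $U_i\subset H$ by the definition of types. If $i\in F\setminus H$, then $d(i)\ge g$. In both cases $U_i\subset[n]\setminus\mathcal A$. The smoother reproduces polynomials. It also maps periodic sequences on $\mathbb Z$ to periodic sequences, because $U_{i+P}=U_i+P$. So on $F$ the vector $Z-T$ equals $E_{j,g}$ plus a periodic vector. Hence $\rho_F(Z-T)\le\|E_{j,g}\|$, and Lemma 2 applies.

*Probability bound.* Given $H$, the variable $\|E_{j,g}\|^2$ is a weighted sum of $\chi_1^2$ variables with total weight at most $v_g$. Jensen's inequality gives $\mathbb E[\exp(\|E_{j,g}\|^2/(4v_g))\mid H]\le\sqrt2$. Therefore

$$\|E_{j,g}\|^2\le4v_g\log\frac{18rn}{g\alpha}\le Cn\psi(g)^2,$$

except with probability $\sqrt2g\alpha/(18rn)$. There are fewer than $r$ snapshots, and the scales sum to less than $4n$. The total failure probability is below $\alpha/3$. ∎

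### B.3 Seasonality

The set $G_p$ may depend on $Y^{\rm s}$ through phases that were closed earlier. The next lemma shows that this creates no selection bias. For the analysis, close any phase still open after the last round, taking $G_p$ to be its first $\nu$ indices. Put $\zeta_p=\overline{\varepsilon^{\rm s}}_{G_p}$.

**Lemma 5.** The variables $\zeta_0,\dots,\zeta_{P-1}$ are independent and $\mathcal N(0,r\sigma^2/\nu)$ distributed.

*Proof.* List the phases as $p_1,\dots,p_P$ in their order of closure, breaking ties by index. The algorithm reads $Y^{\rm s}$ only on closed phases.

Fix distinct phases $q_1,\dots,q_l$ and a set $G'\subset V_{q_l}$. The event $\{p_1=q_1,\dots,p_l=q_l,\ G_{q_l}=G'\}$ is determined by the other copies and by $Y^{\rm s}$ on $V_{q_1}\cup\dots\cup V_{q_{l-1}}$. These data are independent of $\varepsilon^{\rm s}$ on $V_{q_l}$. Thus, given $p_1,\dots,p_l$ and $\zeta_{p_1},\dots,\zeta_{p_{l-1}}$, the variable $\zeta_{p_l}$ is $\mathcal N(0,r\sigma^2/\nu)$.

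For fixed $\theta\in\mathbb R^P$, the products

$$\prod_{m\le l}\exp\Big(\theta_{p_m}\zeta_{p_m}-\frac{r\sigma^2\theta_{p_m}^2}{2\nu}\Big),\qquad l=0,\dots,P,$$

therefore form a martingale. At $l=P$ every phase occurs exactly once. Hence $\mathbb E\exp(\theta^\top\zeta)=\exp(r\sigma^2\|\theta\|^2/(2\nu))$, which identifies the law of $\zeta$. ∎

We also need a standard multiscale bound.

**Lemma 6.** Let $\xi\in\mathbb R^n$ be centred Gaussian with $\operatorname{Cov}\xi\preceq\tau^2I_n$. With probability at least $1-\alpha/3$, every interval $J\subset[n]$ satisfies $|\bar\xi_J|\le C(\tau/\sigma)\psi(|J|)$.

*Proof.* By Anderson's inequality we may assume $\operatorname{Cov}\xi=\tau^2I_n$. Let $g<2n$ be a power of two. Every interval of length at most $g$ lies in one of at most $2n/g$ blocks $(lg,(l+2)g]\cap[n]$.

By the exponential maximal inequality, all partial sums in a block are at most $\tau\sqrt{4gx}$ in absolute value, except with probability $2e^{-x}$. Take $x=2\log(2n/g)+\log(12/\alpha)$. Summing over blocks and scales gives failure probability at most $\alpha/3$. Otherwise $|\bar\xi_J|\le2\tau\sqrt{4gx}/|J|$ whenever $g/2<|J|\le g$, which is the claimed bound. ∎

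By Lemma 5, the vector $(\zeta_{i\bmod P})_{i\in[n]}$ is centred Gaussian with covariance at most $r\sigma^2(N+1)\nu^{-1}I_n\preceq C\sigma^2I_n$. Let $\mathcal E$ be the intersection of $\mathcal E_1$ with the events of Lemma 6 for this vector and for $\varepsilon^{\rm a}$. Then $\mathbb P(\mathcal E)\ge1-\alpha$, and $\mathcal E$ is determined by the copies other than $Y^{\rm f}$.

**Lemma 7.** There is a constant $\Lambda_0$, depending only on $Q$ and $\eta$, such that on $\mathcal E$ every estimate computed in a valid round satisfies $|\hat a_J-\bar A_J|\le\Lambda_0\psi(|J|)$.

*Proof.* Suppose first that (4) is used. The sets $G_p$ involved do not meet $\mathcal A$, and the seasonality cancels. Hence

$$|\hat a_J-\bar A_J|\le|\overline{\varepsilon^{\rm a}}_J|+\Big|\frac1{|J|}\sum_{i\in J}\zeta_{i\bmod P}\Big|+\operatorname{osc}(T_g-T)\le C\psi(|J|).$$

Otherwise $J$ contains an index $i$ in an open phase $V_p$. Then $|G\cap V_p|<\eta N_p/2$. Assumption 2 gives $|\mathcal R\cap V_p|\ge(1+\eta)N_p/2$. By (12), more than $N_p/2$ indices $i+lP\in V_p$ satisfy $d(i+lP)\ge g$.

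For each of them, $J+lP\subset[n]\setminus\mathcal A$. With $c=T(0)-T_g(0)$, Lemmas 4 and 6 give

$$|\bar X_{J+lP}-\bar S_J-c|\le C\psi(|J|).$$

The median in (5) is taken over at most $N_p$ translates, so it obeys the same bound. Since also $|\bar X_J-\bar A_J-\bar S_J-c|\le C\psi(|J|)$, the claim follows. ∎

### B.4 Anomaly detection

From now on, let $\Lambda\in[\Lambda_0,4\Lambda_0]$ and $C_1=(4\cdot10^6\Lambda_0)^2$. Put

$$w_k=\phi^{-1}(|\mu_k|),\qquad m_k=\lfloor\phi^{-1}(|\mu_k|/3)\rfloor+1.$$

By (11) and Assumption 1,

$$\ell_k\ge\kappa_k\ge10^8w_k,\qquad m_k-1\le9w_k,\qquad m_k\le\ell_k.\tag{15}$$

**Lemma 8.** Suppose that $|\hat a_J-\bar A_J|\le\phi(|J|)$ for all intervals with $|J|\le g$. Then the following hold.

(a) If $m_k\le g$, then $I_k\subset\mathcal M_g$.

(b) For each minimal $J$ there is a $k$ such that $J$ meets $I_k$ and every point of $J^*$ is within distance $2\cdot10^6w_k$ of $I_k$. In particular, $\mathcal M_g\subset\mathcal A^+$.

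(c) No point of $\mathcal A$ is certified in round $g$.

(d) Every $i\in\mathcal R$ with $d(i)<2g$ is certified in round $g$.

*Proof.* We use two observations about intervals of length at most $g$. First, a significant interval satisfies

$$|\bar A_J|>\phi(|J|),\qquad\tfrac23|\bar A_J|\le|\hat a_J|\le2|\bar A_J|.\tag{16}$$

Second, a subinterval of $I_k$ of length at least $m_k$ is significant, because $\phi(m_k)<|\mu_k|/3$.

(a) Each $i\in I_k$ lies in a subinterval of $I_k$ of length $m_k$. That subinterval contains a minimal interval $J$, and $|\hat a_J|\le2|\mu_k|$ by (16). The radius in (6) is therefore at least $\phi^{-1}(|\mu_k|/3)\ge m_k-1$. Thus $i\in J^*$.

(b) If $J\subset I_k$, then $|\hat a_J|\ge2|\mu_k|/3$, and the radius is at most $\phi^{-1}(|\mu_k|/9)\le81w_k$.

Suppose that $J$ is contained in no anomaly. Minimality forces $|J\cap I_k|\le m_k-1<\ell_k$ for all $k$. So $J$ contains no whole anomaly and meets at most two. By (16), it meets some $I_k$ for which

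$$|J|\phi(|J|)<|J|\,|\bar A_J|\le2(m_k-1)|\mu_k|\le18w_k\phi(w_k).$$

By (11), this implies $|J|\le18^4w_k$. The radius in (6) is at most $\phi^{-1}(\phi(|J|)/3)\le9|J|$. Hence $J^*$ lies within distance $10|J|\le2\cdot10^6w_k$ of $I_k$.

(c) Let $i\in I_k\setminus\mathcal M_g$. By (a), $g\le m_k-1$. Thus $g\le9w_k$ and $\phi(g)\ge|\mu_k|/3$. By (15), the window $[i-3g,i+3g]$ lies in $I_k^+\subset[n]$, where the entries of $A$ are at most $|\mu_k|$ in absolute value. Any significant interval in the window has $|\hat a_J|\le2|\mu_k|\le6\phi(g)$. So $i$ is not certified.

(d) By (b), $i\notin\mathcal M_g$. If $i$ is at distance less than $2g$ from $\{0,n+1\}$, its window leaves $[n]$ and it is certified.

Otherwise $\kappa_k<\operatorname{dist}(i,I_k)<2g$ for some $k$. By (15) and (11), $m_k\le g$ and $|\mu_k|>9\phi(g)$. The $m_k$ points of $I_k$ nearest to $i$ form a significant interval $J$ inside the window, and $|\hat a_J|\ge2|\mu_k|/3>6\phi(g)$. So $i$ is certified. ∎

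We can now combine the rounds.

**Proposition 2.** On $\mathcal E$ we have $\hat K=K$, and for every $k$,

$$M_k^\circ\subset I_k\subset M_k\subset I_k^+,\qquad|M_k|\le1.04\,\ell_k,\qquad\tfrac12\le\tilde\mu_k/\mu_k\le\tfrac32.$$

*Proof.* Suppose that all rounds up to $g$ are valid. Lemma 7 then gives the hypothesis of Lemma 8, and Lemma 8(c) and (d) show that round $2g$ is valid. By induction, all rounds are valid.

In the last round $g\ge n\ge m_k$, so $\mathcal A\subset\mathcal M$. Each $J^*$ is an interval that meets some $I_k$ and lies in $I_k^+$. Hence $\mathcal M\cap I_k^+$ is an interval. The sets $I_k^+$ are neither overlapping nor adjacent, so these intervals are exactly the components of $\mathcal M$.

Lemma 8(b) gives $|M_k\setminus I_k|\le4\cdot10^6w_k\le0.04\,\ell_k$. This integer is at most $\lfloor|M_k|/4\rfloor$, so $M_k^\circ\subset I_k$. Finally,

$$\big|\tilde\mu_k-\mu_k\ell_k/|M_k|\big|\le\phi(\ell_k)\le10^{-4}|\mu_k|,$$

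which gives the last claim. ∎

### B.5 Proof of Theorem 1

Part (i) follows from Proposition 2, since $\ell_k=1$ forces $M_k=I_k$.

For the other parts, condition on all copies except $Y^{\rm f}$, with an outcome in $\mathcal E$. The set $[n]\setminus\mathcal M$ contains $\mathcal R$ and does not meet $\mathcal A$. By Lemma 3, $\hat T-T$ and $\hat S-S$ are linear functions of $\varepsilon^{\rm f}$, with operator norms at most $C$ and ranks at most $Q+1$ and $P-1$. This proves the last two bounds in (iii).

It also shows that the vector $Z$ of Section 2.5 equals $A+\xi$, where $\xi$ is centred Gaussian with $\operatorname{Cov}\xi\preceq\tau^2I_n$ and $\tau^2=C\sigma^2$.

For (ii) we may assume $\mu_k>0$. The mean of $z_i-\tilde\mu_k/2$ is at least $\mu_k/4$ on $I_k$ and at most $-\mu_k/4$ on $M_k\setminus I_k$. Replacing $\hat e_k$ by $e_k$ gives an admissible interval in (7). Therefore, if $|\hat e_k-e_k|=d\ge1$, the sum of $\xi$ over the $d$ indices between these endpoints is at least $d\mu_k/4$ in absolute value.

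Let $(W_d)$ be a random walk with $\mathcal N(0,\tau^2)$ steps. For $\theta,d_0>0$, the maximal inequality for the martingale $\exp(\theta W_d/\tau^2-d\theta^2/(2\tau^2))$ gives

$$\mathbb P\big(|W_d|\ge\theta d\text{ for some }d\ge d_0\big)\le2e^{-d_0\theta^2/(2\tau^2)}.$$

The complementary event is symmetric and convex. Anderson's inequality thus transfers this bound to the partial sums of $\xi$ on either side of $e_k$. With $\theta=\mu_k/4$ we obtain

$$\mathbb P(|\hat e_k-e_k|\ge d_0)\le4e^{-d_0\mu_k^2/(32\tau^2)}.$$

The same holds for $\hat b_k$. Taking $d_0=x\sigma^2/(2\mu_k^2)$ proves (ii).

Finally, $\bar Z_{M_k^\circ}=\mu_k+\bar\xi_{M_k^\circ}$, and so

$$\|\hat A-A\|^2\le2\sum_k\Big\{|M_k|\,\bar\xi_{M_k^\circ}^{\,2}+\mu_k^2\big(|\hat b_k-b_k|+|\hat e_k-e_k|\big)\Big\}.$$

The first term in braces has expectation at most $2\tau^2$, because $|M_k^\circ|\ge|M_k|/2$. The second has expectation at most $C\sigma^2$ by (ii). Averaging over the conditioning completes the proof. ∎

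### B.6 Proof of Corollary 1

The filter defining $\hat\sigma$ removes $T$ and $S$. It has $n-P-Q-1\ge n/2$ outputs, of which all but $4K(Q+1)$ are $\mathcal N(0,\sigma^2)$. Each output shares noise variables with at most $C$ others.

At any point, the empirical distribution function of the absolute outputs therefore has bias $O(K/n)$ and variance $O(1/n)$. Chebyshev's inequality at the points $\sigma\Phi^{-1}(3/4)e^{\pm z/\sqrt n}$ gives $\sqrt n\log(\hat\sigma/\sigma)=O_{\mathbb P}(1)$.

We now use Le Cam's discretisation device. Fix $z>0$. There are at most $2z+1$ possible values $s$ of $\hat\sigma$ with $\sqrt n|\log(s/\sigma)|\le z$. For such a value, let $\mathbb P_s$ be the joint law of the copies when the constant $s$ replaces $\sigma$ in (2).

The average of the copies is $Y$. Their deviations from it form an independent isotropic Gaussian vector in dimension $(r-1)n$, with scale proportional to $s$. A Gaussian integral gives, for large $n$,

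$$\int\Big(\frac{d\mathbb P_s}{d\mathbb P_\sigma}\Big)^2d\mathbb P_\sigma=\big(1-(s^2/\sigma^2-1)^2\big)^{-(r-1)n/2}\le C(z).$$

Let $\mathcal B_{s,x}$ be the set of values of the copies for which CAD, with $s$ in its thresholds, either has $\hat K\ne K$ or has one of the four errors in the corollary above $x$ times its stated rate. For large $n$, the effective threshold constant $2\Lambda_0s/\sigma$ lies in $[\Lambda_0,4\Lambda_0]$.

Theorem 1, a union bound over $k$ and Markov's inequality give $\mathbb P_\sigma(\mathcal B_{s,x})\le\alpha+C/x$. By the Cauchy–Schwarz inequality, the corresponding probability for CAD with $\hat\sigma$ is at most

$$\mathbb P\big(\sqrt n|\log(\hat\sigma/\sigma)|>z\big)+(2z+1)\sqrt{C(z)(\alpha+C/x)}.$$

Let $n\to\infty$, then $x\to\infty$, and then $z\to\infty$. ∎

### B.7 Proof of Theorem 2

We first bound the error for one lag, following the argument of Birgé and Massart (2001). The differenced series is $f_D+\xi$, where $f_D$ is piecewise polynomial with $m_0\le4K+1$ pieces and $\xi$ is centred Gaussian with $\operatorname{Cov}\xi\preceq4\sigma^2I$.

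For a partition $\pi$ into $|\pi|$ intervals, let $\Pi_\pi$ project onto the sum of the piecewise polynomial spaces of $\pi$ and of the true partition. Put

$$\Gamma=\max_\pi\Big\{\frac{\|\Pi_\pi\xi\|^2}{16\sigma^2}-(Q+3)\lambda(|\pi|)\Big\}.$$

Let $\hat\pi$ be the selected partition. We compare the penalised costs of $\hat f_D$ and $f_D$, and use

$$2\langle\xi,\hat f_D-f_D\rangle\le2\|\Pi_{\hat\pi}\xi\|^2+\tfrac12\|\hat f_D-f_D\|^2.$$

This gives

$$\|\hat f_D-f_D\|^2\le64\sigma^2\big(\Gamma+(Q+3)\lambda(m_0)\big).$$

There are at most $e^{\lambda(m)}$ partitions with $m$ pieces. Each satisfies $\mathbb E\exp(\|\Pi_\pi\xi\|^2/(16\sigma^2))\le2^{(Q+1)(m+m_0)/2}$. Since $\lambda(m)\ge m$,

$$\mathbb Ee^\Gamma\le2^{(Q+1)m_0/2}\sum_{m\ge1}e^{-m}.$$

Jensen's inequality gives $\mathbb E\Gamma\le(Q+1)m_0$. As $\lambda(m_0)\le5\lambda(K_1)$, we obtain $\mathbb E\|\hat f_D-f_D\|^2\le C\sigma^2\lambda(K_1)$.

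The vector $Z$ in (8) equals $A+T+W+E$ for some $W\in\mathcal S$, where $E$ collects the averaged fitting errors. By Jensen's inequality,

$$\|E\|^2\le\frac2N\sum_D\|\hat f_D-f_D\|^2.$$

There are at most $N$ lags, so $\mathbb E\|E\|^2\le C\sigma^2\lambda(K_1)$.

Apply Lemma 2 with $F=[n]\setminus\mathcal A$. After absorbing a constant into the periodic part, it yields $X=A+W'+E'$ with $W'\in\mathcal S$ and $\|E'\|\le C\|E\|$.

Let $u_p$ be the median of $A+E'$ on $V_p$. Then $\tilde a_i-a_i=E'_i-u_p$ for $i\in V_p$. At least $N_p/2$ entries of $A+E'$ on $V_p$ are at least $|u_p|$ in absolute value. By (9), at least $\eta N_p/2$ of them lie outside $\mathcal A$. Thus $N_pu_p^2\le(2/\eta)\|E'_{V_p}\|^2$. Summing over $p$ gives $\|\tilde A-A\|\le C\|E\|$.

Finally, $\tilde T-T$ and $\tilde S-S$ are the images of $\varepsilon+A-\tilde A$ under the two maps of Lemma 3 with $U=[n]$. The bounds on their norms and ranks give the remaining claims. ∎

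### B.8 Proof of Proposition 1

(a) It suffices to find distinct admissible $A$ and $A'$ with $A-A'\in\mathcal T+\mathcal S$.

For the first inequality, let $P\ge2$ and split a phase $V_p$ of even size into halves $V'$ and $V''$. Take $A=\mu\mathbf 1_{V'}$ and $A'=-\mu\mathbf 1_{V''}$. Their difference is periodic.

For the second, let $n=NP$ with $N$ odd and put $u_i=\lceil i/P\rceil-(N+1)/2$. This vector is the sum of a linear and a periodic one. Take $A=\mu\max(u,0)$ and $A'=\mu\max(-u,0)$. Both supports satisfy the first inequality with $\eta=1/N$, and both have $2|\mathcal A|+P=n$.

(b) Take $T=S=0$. The $\chi^2$-divergence of the uniform mixture of the $M$ alternatives from the null law is $(e^{\ell\mu^2/\sigma^2}-1)/M\le1$. The total variation distance is thus at most $1/2$, and the two error probabilities of any test sum to at least $1/2$.

(c) The two mean vectors are at distance $|\mu_k|\sqrt d$. The claim is the Neyman–Pearson bound for two Gaussian laws.

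(d) Reveal the other two components. What remains is a Gaussian shift model of dimension $m$. Its parameter set contains arbitrarily large balls, because increasing the $|\mu_k|$ preserves both assumptions. The minimax bound for such a model, obtained from increasingly flat priors, is $\mathbb P(\chi_m^2>x)$.

(e) Put $m=\lfloor n/8\rfloor$. The set $[m]$ has at most $\lceil(N+1)/8\rceil\le N/3$ points in each phase, and $2m+P\le2n/3$. It is therefore a $1/3$-minority, so every $K$-sparse vector supported on $[m]$ is admissible. The minimax quadratic risk for a $K$-sparse Gaussian mean in $\mathbb R^m$ is at least a universal multiple of $\sigma^2K\log(em/K)$ (Birgé and Massart, 2001). Since $m\ge n/16$, the claim follows. ∎
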